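# The Price of Short Explanations in Information Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin, Tang and Tucker-Foltz showed that, in linear information design on $[0,1]^m$, convex partitions keep a $1/(m+1)$ share of the optimal payoff, while axis-aligned rectangles can lose an exponential factor. We prove that no fixed class of cells with short descriptions matches the convex guarantee, even under the uniform prior.

Consider deterministic policies with $K$ signals whose cells come from a class of VC dimension at most $V$. For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that their worst-case price of explainability (PoE) under the uniform prior is $O_\varepsilon(Vm^2\kappa^{-1/2+\varepsilon})$, where $\kappa=\min\{K,2^{cm}\}$. If the cells are convex, it is $O_\varepsilon(V^2m^4\kappa^{-1+\varepsilon})$. In particular, for $m^{\omega(1)}\le K\le 2^{o(m)}$, polytopes with polynomially many facets have PoE $K^{-1+o(1)}$, which a single hyperplane cut already achieves.

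We also show that, under the uniform prior and for $K\ge 2m+1$, axis-aligned decision trees have PoE at least $4^{-m}/(4m+2)$. The previous guarantee for rectangles was $m^{-(1+o(1))m}$. Thus, for $K\ge 2^m$, every class of subexponential VC dimension that contains the rectangles has PoE $2^{-\Theta(m)}$.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a designer announces a rule for turning a hidden state into a signal, and a receiver acts on the signal. The announcement is useful only if the receiver can understand it. Chen et al. (2026) therefore study policies that partition the state space into simple cells and report the cell containing the state. Their *price of explainability* (PoE) is the worst-case fraction of the optimal payoff that such policies retain, with the same number $K$ of signals.

For states in $[0,1]^m$ they consider two kinds of cells. Convex cells have PoE exactly $1/(m+1)$ when $K\ge m+1$. Axis-aligned rectangles have exponentially small PoE, even under the uniform prior. The two kinds also differ in how much it takes to describe a cell: a rectangle needs $2m$ numbers, whereas a convex cell may need an inequality for every other signal.

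**Example 1.1.** A retailer observes $n$ traits of a customer's needs, a uniformly random vector $x\in[-1,1]^n$ that the customer does not know. There are $N$ products, each described by a vector $\sigma\in\{-1,1\}^n$. Product $\sigma$ is worth $\sigma\cdot x$ to the customer and costs $\tau$. The retailer earns $1$ if the customer buys anything.

A natural policy recommends the best product if it is worth its price, and otherwise recommends nothing. This policy has at most $N+1$ convex cells. However, stating when a given product is recommended takes $N$ inequalities.

Could the retailer do nearly as well with cells that are easier to state? One might try polytopes with few facets, shallow trees of linear tests, or small neural networks. We show that every such attempt fails on some catalog.

### 1.1 Our Contributions

Throughout, the prior is uniform on $[0,1]^m$ and the designer's payoff depends only on the posterior mean. A *language* is a family of allowed cells, fixed before the utility is chosen. We measure its complexity by its VC dimension, which covers descriptions by bits and by real parameters.

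**Overview of Results.**

1. *Every simple language has a small PoE.* A language of VC dimension at most $V$ has PoE $O_\varepsilon(Vm^2\kappa^{-1/2+\varepsilon})$, where $\kappa=\min\{K,2^{cm}\}$ and $c=c(\varepsilon)>0$ (Theorem 3.1(a)). The loss occurs even against the best convex partition. For $K\le 2^{cm}$, the hard instance is Example 1.1 with a random catalog.

2. *Polytopes with few facets are hardly better than one cut.* For languages of convex cells the bound becomes $O_\varepsilon(V^2m^4\kappa^{-1+\varepsilon})$, however many signals the explainable policy uses (Theorem 3.1(b)). A single hyperplane always achieves $1/K$. So for $m^{\omega(1)}\le K\le 2^{o(m)}$, polytopes with polynomially many facets have PoE $K^{-1+o(1)}$. In this range, matching the convex guarantee requires $K^{1/2-o(1)}$ facets (Corollary 3.1).

3. *Decision trees are optimal up to the base of the exponent.* For $K>4^m$, Chen et al. place the PoE of rectangles between $m^{-(1+o(1))m}$ and $O(\sqrt m\,(2/e)^m)$. We prove a lower bound of $4^{-m}/(4m+2)$ for $K\ge2m+1$, using decision trees, and an upper bound of $(2/3)^m$ for $K\ge 2^m$ (Theorem 4.1). Hence, for $K\ge2^m$, every language of subexponential VC dimension that contains the rectangles has PoE $2^{-\Theta(m)}$ (Corollary 4.1).

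Our upper bounds concern deterministic policies in which each cell has a self-contained description. They do not apply to a long ordered list of rules, where the cell of a rule depends on all earlier rules.

**Overview of Techniques.** In Example 1.1, each product taken alone can be sold by a halfspace. The difficulty is to keep the cells of different products disjoint. It is not enough to show that the optimal cells are hard to approximate, because the designer may use entirely different cells.

We first prove that large cells overlap often, whatever their shapes, when the products are drawn from a well-spread distribution on $\{-1,1\}^n$. An actual catalog is far too sparse for this argument, and it does admit large disjoint cells. However, cells with short descriptions cannot exploit the sparsity of a *random* catalog. We make this precise with the graph container method.

For decision trees, we overlay a random geometric grid and keep one signal in each grid cell. A convex test function bounds the probability of the signals that compete for the same cell.

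### 1.2 Additional Related Work

**Explainable and coarse information design.** The closest work is Chen et al. (2026), who draw on explainable clustering (Moshkovitz et al., 2020). Bacchiocchi et al. (2026) determine the one-dimensional PoE under the uniform prior for every $K\ge 2$. Kleiner et al. (2024) and Whitmeyer (2026) describe the convex partitions behind extremal and maximally informative policies. Jia et al. (2026) study policies that signal about each coordinate separately, and find an exponential loss for a nonadditive receiver payoff. Their restriction is on which coordinates may be pooled; ours allows any pooling that has a short description.

**Random codes and containers.** Lemma 3.1 is the random covering argument of rate-distortion theory (Cover and Thomas, 2006, Chapter 10). Lemma 3.2 is a hypercontractive estimate, of the kind used with random data in lower bounds for near-neighbor search (Panigrahy et al., 2010). Lemma 3.4 is a version of the algorithm of Kleitman and Winston (1982). Blais and Seth (2024) apply containers to variable–value pairs, as we do. Balogh et al. (2015) and Saxton and Thomason (2015) developed containers as a general way to transfer counting results to random sets.

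**Grids and convex prices.** Section 4 combines the shifting idea of Hochbaum and Maass (1985) with convex test functions, as in the duality of Dworczak and Martini (2019).

## 2 Preliminaries

**The information design environment.** The state $\theta$ is uniform on $[0,1]^m$, and $\operatorname{Vol}$ denotes prior probability. A $K$-signaling scheme $\pi$ sends signal $i\in[K]$ with probability $\pi(i\mid\theta)$. Signal $i$ has probability and posterior mean
$$p_i=\int\pi(i\mid\theta)\,d\theta,\qquad \mu_i=\frac1{p_i}\int\theta\,\pi(i\mid\theta)\,d\theta .$$
We ignore signals with $p_i=0$, so each $\mu_i$ lies in $(0,1)^m$. Given an upper semicontinuous utility $u:[0,1]^m\to[0,1]$, the designer earns $U(\pi)=\sum_ip_iu(\mu_i)$. Let $\mathsf{OPT}_u(K)$ be the supremum of $U$ over $K$-signaling schemes.

**Explanation languages.** We call sets *non-overlapping* if their pairwise intersections have volume zero.

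**Definition 2.1.** A *language* $\mathcal F$ is a family of Borel subsets of $[0,1]^m$. An *$\mathcal F$-policy* divides the cube, up to a null set, into finitely many non-overlapping cells from $\mathcal F$, each of positive volume, and reports the cell containing the state.

The posterior mean of a cell is its centroid. Let $\mathsf{OPT}^{\mathcal F}_u(K)$ be the supremum payoff of $\mathcal F$-policies with at most $K$ cells, or $0$ if there are none. The superscripts $\mathsf{convex}$ and $\mathsf{rect}$ refer to convex sets and axis-aligned rectangles. The superscript $\mathsf{tree}$ refers to rectangular partitions formed by the leaves of a decision tree with tests $\theta_k\le b$.

The *VC dimension* of $\mathcal F$ is the largest size of a finite set all of whose subsets are cut out by members of $\mathcal F$. Here are three examples.

- Cells described by $b$ bits have VC dimension at most $b$.
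- Let $\mathcal P_D$ consist of the intersections of the cube with at most $D$ halfspaces. Its VC dimension is at most $2(m+1)D\log_2(3D)$ (Blumer et al., 1989). It contains the leaves of all depth-$D$ trees of linear tests.
- Cells with $k$ real parameters, whose membership is tested by a fixed program using $T$ arithmetic operations and comparisons, have VC dimension $O(kT)$ (Goldberg and Jerrum, 1995).

We use VC dimension only through the following result.

**Lemma 2.1 (Haussler, 1995).** Let $\mathcal F$ have VC dimension at most $V$, let $\rho$ be a probability measure, and let $0<\eta\le1$. If $\mathcal N\subseteq\mathcal F$ satisfies $\rho(P\triangle P')>\eta$ for all distinct $P,P'\in\mathcal N$, then $|\mathcal N|\le e(V+1)(2e/\eta)^V$.

**Price of explainability.** We take the worst case over utilities with $\mathsf{OPT}_u(K)>0$:
$$\mathsf{PoE}^{\mathcal F}(m,K)=\inf_u\frac{\mathsf{OPT}^{\mathcal F}_u(K)}{\mathsf{OPT}_u(K)} .$$

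## 3 Price of Explainability of Simple Languages

**Theorem 3.1.** For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ with the following property. Let $m,K,V\ge1$ be integers, let $\kappa=\min\{K,2^{cm}\}$, and let $\mathcal F$ be a language on $[0,1]^m$ of VC dimension at most $V$. Under the uniform prior:

**(a)** There is a utility $u$ with $\mathsf{OPT}^{\mathsf{convex}}_u(K)>0$ such that
$$\mathsf{OPT}^{\mathcal F}_u(K)\le C\,V m^2\kappa^{-1/2+\varepsilon}\cdot\mathsf{OPT}^{\mathsf{convex}}_u(K).$$

**(b)** If every member of $\mathcal F$ is convex, there is a $\{0,1\}$-valued utility $u$ with $\mathsf{OPT}^{\mathsf{convex}}_u(K)\ge1/2$ such that, for every $K'$,
$$\mathsf{OPT}^{\mathcal F}_u(K')\le C\,V^2m^4\kappa^{-1+\varepsilon}\cdot\mathsf{OPT}^{\mathsf{convex}}_u(K).$$

In each case, the displayed factor is an upper bound on $\mathsf{PoE}^{\mathcal F}(m,K)$.

The proof has three steps.

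- A random catalog can be sold with probability at least $1/2$ by a convex policy (Section 3.1).
- Only a few of its products can receive large non-overlapping cells from $\mathcal F$ (Section 3.2).
- Every $\mathcal F$-policy therefore earns little on suitable utilities (Section 3.3).

### 3.1 The Random Catalog

**Parameters.** Let $q=1+\lceil12/\varepsilon\rceil$ and $c=1/(4q^3)$. The utility $u\equiv1$ proves the theorem whenever the displayed factor is at least $1$. By enlarging $C$, we may therefore assume that $V\le\kappa/2$ and that $\kappa$ exceeds any given constant depending on $\varepsilon$. Put
$$n=m-1,\quad N=\lfloor\kappa\rfloor-1,\quad A=e^a=N^{q/(q+5)},\quad t=\sqrt{6a/n},\quad \tau=tn/3 .$$
Then
$$V\le\kappa/2\le N\le2^n,\qquad t^2\le 3/q^3,\qquad t\tau=2a. \tag{1}$$
The bound on $t$ holds because $a\le cm\le 2cn$. In Sections 3.1–3.3, the constants in $O(\cdot)$ are absolute.

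Rescale the last $n$ coordinates, so that the state is $(s,x)\in[0,1]\times[-1,1]^n$. Let $\lambda$ be the uniform probability measure on $[-1,1]^n$. The coordinate $s$ matters only in part (a), when $K$ is larger than $\kappa$.

**The catalog.** Let $\Sigma=\{-1,1\}^n$, and let $X\subseteq\Sigma$ be the set of values of $N$ independent uniform samples. The traits at which some product is worth its price form the set
$$H(X)=\Big\{x\in[-1,1]^n:\ \max_{\sigma\in X}\sigma\cdot x\ge\tau\Big\}.$$
It is the union of the non-overlapping convex sets
$$Q_\sigma=\{x\in[-1,1]^n:\ \sigma\cdot x\ge\tau,\ \ \sigma\cdot x\ge\sigma'\cdot x\text{ for all }\sigma'\in X\},\qquad\sigma\in X.$$
The complement of $H(X)$ is also convex. We call these at most $N+1$ sets the *recommendation partition* of $X$.

**Lemma 3.1.** With probability at least $3/4$, we have $\lambda(H(X))\ge1/2$.

The proof is in Appendix A.1.

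### 3.2 Few Products Have Large Simple Cells

Fix a probability measure $\nu$ on $[0,1]$ that has a density, and let $\rho=\nu\otimes\lambda$. In this subsection, densities, norms and inner products are taken with respect to $\rho$. Define
$$L_\sigma(s,x)=e^{t\sigma\cdot x-a},\qquad w_\nu(\sigma,P)=\int_PL_\sigma\,d\rho .$$
We call $w_\nu(\sigma,P)$ the *weight* of the cell $P$ for the product $\sigma$. Since $\sinh z/z\le e^{z^2/6}$, we have
$$\int e^{v\cdot x}\,d\lambda\le e^{|v|^2/6}\ \text{ for all }v\in\mathbb R^n,\qquad\text{so}\qquad \|L_\sigma\|_1\le1,\quad\|L_\sigma\|_2^2\le A^2. \tag{2}$$

Our goal is the following packing bound.

**Proposition 3.1.** Let $\Lambda=C_0V^2n^3N^{7/(q-1)}$, where $C_0$ is a sufficiently large absolute constant. With probability at least $3/4$, the catalog $X$ has the following property. If $\sigma_1,\dots,\sigma_k\in X$ are distinct, $P_1,\dots,P_k\in\mathcal F$ are non-overlapping, and $w_\nu(\sigma_i,P_i)\ge p>0$ for all $i$, then $k\le\Lambda/p$.

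**Cells of well-spread products overlap.** We begin with a moment bound, proved in Appendix A.2.

**Lemma 3.2.** If $f$ is a probability density and $\sigma$ is uniform on $\Sigma$, then $\mathbb E_\sigma\langle f,L_\sigma\rangle^q\le A\|f\|_2^2$.

**Lemma 3.3.** Let $r\ge1/N$. Let $(\sigma,f)$ be a random pair taking finitely many values, where $\sigma\in\Sigma$ and $f$ is a probability density with $f\le L_\sigma/r$. Suppose that $\sigma$ takes each value with probability at most $N2^{-n}$. Then, for an independent copy $(\sigma',f')$,
$$\Pr\big[\langle f,f'\rangle>\tfrac12\big]\ge\frac r4\,N^{-7/(q-1)} .$$

*Proof.* Let $Z=\langle f,f'\rangle$ and $b=\Pr[Z>1/2]$. Since $\mathbb Ef$ is a probability density, $\mathbb EZ=\|\mathbb Ef\|_2^2\ge1$.

We also have $Z\le\langle f,L_{\sigma'}\rangle/r$ and $\|f\|_2^2\le A^2/r^2$. Replacing the law of $\sigma'$ by the uniform law costs a factor of at most $N$. Lemma 3.2 therefore gives
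$$\mathbb EZ^q\le NA^3r^{-q-2}\le N^7r^{-(q-1)},$$
where we used $A\le N$ and $r\ge1/N$. By Hölder's inequality,
$$\tfrac12\le\mathbb E\big[Z\,\mathbf 1\{Z>\tfrac12\}\big]\le(\mathbb EZ^q)^{1/q}\,b^{1-1/q}.$$
Hence $b\ge2^{-q/(q-1)}rN^{-7/(q-1)}$, which implies the claim. ∎

**Containers.** Consider a graph, possibly with loops, on a vertex set $W\subseteq\Sigma\times[M]$. The *label* of a vertex is its first coordinate. A vertex set is *independent* if no two distinct members are adjacent.

**Lemma 3.4.** Let $\alpha,\beta\in(0,1]$. Suppose that, for every random vertex whose label is uniform on a set of at least $\alpha|\Sigma|$ labels, two independent copies are adjacent with probability at least $\beta$. Put
$$h=1+\ln M,\qquad T=1+\big\lfloor(h/\beta)\ln(h/\alpha)\big\rfloor .$$
Then there are at most $(|W|+1)^T$ sets $S\subseteq\Sigma$, called containers, each of size less than $\alpha|\Sigma|$, with the following property. For every independent set $I$, some container includes the labels of all but at most $T$ vertices of $I$.

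*Proof.* Fix an order on $W$. Given $I$, we maintain a set $R$ of remaining vertices, initially $W$. Let $S$ be the set of labels occurring in $R$. While $|S|\ge\alpha|\Sigma|$, do the following.

1. Form a distribution on $R$ by choosing a uniform label in $S$, and then a uniform remaining vertex with that label.
2. Take the first $v\in R$ whose neighborhood has probability at least $\beta$. Such a vertex exists by hypothesis.
3. If $v\notin I$, delete $v$. If $v\in I$, *record* $v$, and delete $v$ and all its neighbors.

The final set $S$ is the container. Every unrecorded vertex of $I$ remains in $R$, so its label is in $S$. The set of recorded vertices determines the whole run. It thus suffices to show that at most $T$ vertices are recorded.

Let $n_\sigma$ be the number of remaining vertices with label $\sigma$, and define
$$\Psi=\sum_{\sigma\in S}\Big(1+\frac12+\dots+\frac1{n_\sigma}\Big).$$
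Then $|S|\le\Psi\le h|S|$. Deleting $k_\sigma$ vertices with label $\sigma$ lowers $\Psi$ by at least $k_\sigma/n_\sigma$. A recording step therefore lowers $\Psi$ by at least $\beta|S|\ge\beta\Psi/h$. Just before the $j$th recording step,
$$\alpha|\Sigma|\le\Psi\le e^{-\beta(j-1)/h}\,h|\Sigma| .$$
This gives $j\le T$. ∎

**Transfer to the random catalog.**

*Proof of Proposition 3.1.* We may assume that $\mathcal F$ is nonempty. Let $\eta=e^{-2n}/(4N^2)$. Choose a maximal family $\mathcal N\subseteq\mathcal F$ whose members have pairwise distances $\rho(P\triangle P')>\eta$. Every member of $\mathcal F$ is within $\eta$ of a member of $\mathcal N$. By Lemma 2.1 and (1), the size $M=|\mathcal N|$ satisfies $1+\ln M=O(Vn)$.

Consider the scales $r=2^j/N\le1$, for integers $j\ge0$. There are at most $n+1$ of them. For each scale define a graph $G_r$, which does not depend on $X$. Its vertices are the pairs $(\sigma,P)\in\Sigma\times\mathcal N$ with $w_\nu(\sigma,P)\ge r$. Such a vertex carries the density
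$$f_{\sigma,P}=\frac{\mathbf 1_PL_\sigma}{w_\nu(\sigma,P)}\le \frac{L_\sigma}r .$$
Two vertices are adjacent if their densities have inner product greater than $1/2$.

By Lemma 3.3, we can apply Lemma 3.4 to $G_r$ with $\alpha=1/N$ and $\beta_r=\frac r4N^{-7/(q-1)}$. Since $V\le N\le2^n$, this gives $T_r=O(Vn^2/\beta_r)$.

A fixed container $S$ has $|S|<2^n/N$, so $\mathbb E\,2^{|X\cap S|}\le(1+1/N)^N\le e$. Apply Markov's inequality and take a union bound over all scales and containers. With probability at least $3/4$, every container $S$ of every $G_r$ satisfies
$$|X\cap S|\le T_r\log_2(2^nM+1)+\log_2\big(4e(n+1)\big)=O(V^2n^3/\beta_r). \tag{3}$$

Assume (3), and let $\sigma_i,P_i,p$ be as in the statement. By (2), $p\le1$. If $p<2/N$, then $k\le N<2/p$ and we are done. Otherwise choose the scale $r$ with $2r\le p<4r$, and replace each $P_i$ by some $\tilde P_i\in\mathcal N$ within distance $\eta$.

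Since $L_\sigma\le e^n$, this lowers each weight by at most $\eta e^n\le r$. Thus each $(\sigma_i,\tilde P_i)$ is a vertex of $G_r$. For $i\ne j$ we have $\rho(\tilde P_i\cap\tilde P_j)\le2\eta$, and hence
$$\langle f_{\sigma_i,\tilde P_i},f_{\sigma_j,\tilde P_j}\rangle\le 2\eta e^{2n}/r^2\le\tfrac12 .$$
These $k$ vertices form an independent set with distinct labels in $X$. For some container $S$, it follows that
$$k\le T_r+|X\cap S|=O(V^2n^3/\beta_r)\le\Lambda/p. \qquad ∎$$

### 3.3 Proof of Theorem 3.1

For each fixed $\nu$, a random catalog satisfies both Lemma 3.1 and Proposition 3.1 with probability at least $1/2$. Call such a catalog *good for $\nu$*. We will use
$$A\ge N^{1-5/(q-1)},\qquad 12/(q-1)\le\varepsilon,\qquad N\ge\kappa/2. \tag{4}$$

**Convex languages: part (b).** Let $\nu$ be uniform and let $X$ be good for $\nu$. Consider the cells $[0,1]\times Q_\sigma$ of positive volume. Set $u=1$ at their centroids and $u=0$ elsewhere. The recommendation partition has at most $N+1\le K$ cells, so $\mathsf{OPT}^{\mathsf{convex}}_u(K)\ge1/2$.

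Take an $\mathcal F$-policy with any number of signals, and let $P_1,\dots,P_k$ be its cells of utility $1$. The centroid $(s_i,x_i)$ of $P_i$ is the centroid of $[0,1]\times Q_{\sigma_i}$ for some $\sigma_i\in X$. In particular, $\sigma_i\cdot x_i\ge\tau$. Jensen's inequality gives
$$w_\nu(\sigma_i,P_i)\ge\operatorname{Vol}(P_i)\,e^{t\tau-a}=A\operatorname{Vol}(P_i).$$

A convex set of positive volume contains a ball around its centroid. Non-overlapping convex cells therefore have different centroids, so the $\sigma_i$ are distinct and $k\le N$. By Proposition 3.1, the $i$th largest weight is at most $\Lambda/i$. Using (4), the policy earns
$$\sum_{i=1}^k\operatorname{Vol}(P_i)\le\frac{\Lambda(1+\ln N)}A=O\big(V^2m^4\kappa^{-1+\varepsilon}\big).$$
This proves part (b).

**General languages: part (a).** A product may now be served by many cells, so we must use the limit on the number of signals. To make all $K$ signals useful, we stack several catalogs at different scales of $s$.

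Let $J=\lfloor K/(N+1)\rfloor\ge1$, so that $K\le4JN$. For $j\in[J]$, put $b_j=2^{1-j}$. Let $\nu_j$ have density proportional to $e^{-s/b_j}$ on $[0,1]$. This density is at least $b_j^{-1}e^{-s/b_j}$. Choose a catalog $X_j$ that is good for $\nu_j$, and define
$$u(s,x)=\max_{j\in[J]}\ \frac{b_J}{b_j}\,\mathbf 1\{s\le b_j,\ x\in H(X_j)\}.$$
This function is upper semicontinuous and takes values in $[0,1]$. When $J=1$, it is the retailer's utility from Example 1.1.

For the convex benchmark, divide the range of $s$ into the intervals $[b_{j+1},b_j]$ for $j<J$, and $[0,b_J]$. Divide the $j$th slab by the recommendation partition of $X_j$. This uses at most $J(N+1)\le K$ convex cells. The $j$th slab has width at least $b_j/2$, so
$$\mathsf{OPT}^{\mathsf{convex}}_u(K)\ge\sum_{j=1}^J\frac{b_J}{b_j}\cdot\frac{b_j}2\cdot\frac12=\frac{Jb_J}4 . \tag{5}$$

Now take an $\mathcal F$-policy with at most $K$ cells. Let $P$ be a cell whose centroid $(s_P,x_P)$ has positive utility. Assign to $P$ an index $j$ attaining the maximum in $u(s_P,x_P)$, and a product $\sigma\in X_j$ with $\sigma\cdot x_P\ge\tau$. Write $w(P)=w_{\nu_j}(\sigma,P)$. By Jensen's inequality,
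$$w(P)\ge\frac{\operatorname{Vol}(P)}{b_j}\,e^{-s_P/b_j+t\sigma\cdot x_P-a}\ge\frac{A\operatorname{Vol}(P)}{e\,b_j}.$$
Thus $P$ contributes at most $e\,b_J\,w(P)/A$ to the payoff.

Fix $p>0$. The cells of weight below $p$ have total weight at most $Kp$. For each $j$, Proposition 3.1 shows that at most $\Lambda/p$ pairs $(j,\sigma)$ are assigned a cell of weight at least $p$. By (2), all cells assigned to one pair have total weight at most $1$. Taking $p=\sqrt{J\Lambda/K}$, we obtain
$$\sum_Pw(P)\le Kp+\frac{J\Lambda}p=2\sqrt{JK\Lambda}\le4J\sqrt{N\Lambda}.$$
Together with (4) and (5), this gives
$$\frac{\mathsf{OPT}^{\mathcal F}_u(K)}{\mathsf{OPT}^{\mathsf{convex}}_u(K)}\le\frac{16e\sqrt{N\Lambda}}A=O\big(Vm^{3/2}\kappa^{-1/2+\varepsilon}\big).$$
This proves part (a). ∎

### 3.4 Tight PoE for Polytopes with Few Facets

The exponent $-1$ in part (b) cannot be improved. This follows from the halfspace argument in Lemma 4.3 of Chen et al. (2026), which we reprove in Appendix A.3.

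**Lemma 3.5.** For all $m,D\ge1$ and $K\ge2$, we have $\mathsf{PoE}^{\mathcal P_D}(m,K)\ge1/K$.

**Corollary 3.1.** Under the uniform prior, let $m\to\infty$ with $m^{\omega(1)}\le K\le2^{o(m)}$.

1. If $1\le D\le K^{o(1)}$, then $\mathsf{PoE}^{\mathcal P_D}(m,K)=K^{-1+o(1)}$.
2. If $D\ge 1$ and $\mathsf{PoE}^{\mathcal P_D}(m,K)\ge m^{-O(1)}$, then $D\ge K^{1/2-o(1)}$.

*Proof.* For each fixed $\varepsilon$, we eventually have $\kappa=K$. Theorem 3.1(b), with $V=O(mD\log(3D))$, then gives
$$\mathsf{PoE}^{\mathcal P_D}(m,K)=O_\varepsilon\big(m^6D^2\log^2(3D)\,K^{-1+\varepsilon}\big).$$
Both claims follow from this bound and Lemma 3.5, since $m=K^{o(1)}$ and $\varepsilon$ is arbitrary. ∎

For comparison, $K-1$ halfspaces describe any cell of a convex partition into $K$ cells, up to a null set: one halfspace separates it from each other cell.

## 4 Price of Explainability of Decision Trees

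We next show that the most familiar language never loses more than an exponential factor.

**Theorem 4.1.** Under the uniform prior on $[0,1]^m$:

- **Lower bound.** For $K\ge2m+1$,
$$\mathsf{PoE}^{\mathsf{rect}}(m,K)\ge\mathsf{PoE}^{\mathsf{tree}}(m,K)\ge\frac{4^{-m}}{4m+2}.$$
- **Upper bound.** For $K\ge2^m$, we have $\mathsf{PoE}^{\mathsf{rect}}(m,K)\le(2/3)^m$.

**Corollary 4.1.** There is an absolute constant $c_0>0$ such that the following holds under the uniform prior, for all sufficiently large $m$ and all $K\ge2^m$. If $\mathcal F$ contains the rectangles and has VC dimension at most $2^{c_0m}$, then
$$\frac{4^{-m}}{4m+2}\le\mathsf{PoE}^{\mathcal F}(m,K)\le2^{-c_0m}.$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, apply Theorem 3.1(a) with $\varepsilon=1/4$, and take $c_0=c/9$. ∎

### 4.1 Proof of Theorem 4.1: Lower Bound Part

**Two partitions of the unit interval.** Let $l_j=\frac12\,4^{-j}$ for $j\ge0$. Let $\mathcal A_0$ cut $(0,1)$ at the points $l_j$ and $1-l_j$ with $j$ even. Let $\mathcal A_1$ do the same with $j$ odd. To each resulting interval $I$ we attach a function $\Phi_I$ on $[0,1]$:
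$$\Phi_I(z)=\begin{cases}\frac1{4l}e^{-z/(4l)}&\text{if }I=[l,16l]\subseteq(0,\frac12],\\[2pt] \frac1{4l}e^{-(1-z)/(4l)}&\text{if }I=[1-16l,1-l]\subseteq[\frac12,1),\\[2pt] 1&\text{if }I=[\frac18,\frac78].\end{cases}$$
Each $\Phi_I$ is the exponential of an affine function, and $\int_0^1\Phi_I\le1$. Let $d_I(z)$ be the distance from $z$ to the nearer endpoint of $I$. Assign each cut point to one of its two intervals.

**Lemma 4.1.** If $z\in(0,1)$ lies in $I_0\in\mathcal A_0$ and $I_1\in\mathcal A_1$, then
$$\Phi_{I_0}(z)\,d_{I_0}(z)+\Phi_{I_1}(z)\,d_{I_1}(z)\ge\tfrac14 .$$

The proof is in Appendix B.

**Choosing rectangles.** Take any $K$-signaling scheme $\pi$, and write $u_i=u(\mu_i)$. Let $k=\lfloor K/(2m+1)\rfloor$. Keep the $k$ signals with the largest values of $p_iu_i$, or all signals if there are fewer. The kept signals carry at least a fraction $k/K\ge1/(4m+2)$ of $U(\pi)$. From now on, $i$ ranges over them.

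For each coordinate, independently choose $\mathcal A_0$ or $\mathcal A_1$ with equal probability. This defines a random grid. Let $R(i)$ be the grid cell containing $\mu_i$, and let $B_i$ be the largest rectangle centered at $\mu_i$ inside the closure of $R(i)$.

For a grid cell $R=I_1\times\dots\times I_m$, put $\Phi_R(\theta)=\prod_j\Phi_{I_j}(\theta_j)$. This is the exponential of an affine function, so it is convex. Jensen's inequality gives
$$\sum_ip_i\Phi_R(\mu_i)\le\int_{[0,1]^m}\Phi_R\le1 .$$
Consequently, for every occupied grid cell $R$,
$$\max_{i:\,R(i)=R}u_i\operatorname{Vol}(B_i)\ \ge\sum_{i:\,R(i)=R}p_iu_i\,\Phi_R(\mu_i)\operatorname{Vol}(B_i). \tag{6}$$

For fixed $i$, the quantity $\Phi_{R(i)}(\mu_i)\operatorname{Vol}(B_i)$ is a product of $m$ independent factors of the form $2\Phi_I(z)d_I(z)$. By Lemma 4.1, its expectation is at least $4^{-m}$.

Select a maximizer in (6) from each occupied grid cell. Summing (6) and taking expectations, we find a grid for which the selected rectangles have total value
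$$\sum_{i\text{ selected}}u_i\operatorname{Vol}(B_i)\ \ge\ 4^{-m}\sum_ip_iu_i\ \ge\ \frac{4^{-m}}{4m+2}\,U(\pi).$$

**Building the tree.** Discard the selected rectangles of volume zero. At most $k$ remain, and they lie in distinct grid cells. While some leaf contains two of them, split it along a grid hyperplane separating their grid cells. No such hyperplane cuts a selected rectangle. This produces at most $k$ leaves.

In each leaf, at most $2m$ further cuts isolate its rectangle. The final tree has at most $k(2m+1)\le K$ leaves. Each remaining $B_i$ is a leaf with centroid $\mu_i$, and all other leaves have nonnegative utility. ∎

### 4.2 Proof of Theorem 4.1: Upper Bound Part

We take a product of Example 2.1 of Chen et al. (2026). Let $u$ be the indicator of $\{\frac13,\frac23\}^m$. For each coordinate $j$, independently send a bit that equals $1$ with probability $\theta_j$. This uses $2^m$ signals, and every posterior mean lies in $\{\frac13,\frac23\}^m$. Hence $\mathsf{OPT}_u(K)=1$.

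A rectangle in the cube with center in $\{\frac13,\frac23\}^m$ has all half-widths at most $\frac13$. Exactly a fraction $2^{-m}$ of its volume therefore lies in $[\frac13,\frac23]^m$. Non-overlapping rectangles of this kind thus have total volume at most $2^m3^{-m}$. ∎

## 5 Conclusions

The $1/(m+1)$ guarantee for convex partitions depends on cells with long descriptions. Under the uniform prior and with $K\ge2^m$ signals, every language of subexponential VC dimension loses an exponential factor in the worst case, and decision trees lose no more than an exponential factor.

Three quantitative questions remain open.

- For rectangles with $K\ge2^m$, the base of the exponent lies between $1/4$ and $2/3$.
- For $m^{\omega(1)}\le K\le2^{o(m)}$, the number of facets needed to match the convex guarantee lies between $K^{1/2-o(1)}$ and $K-1$.
- For languages with nonconvex cells, we do not know whether the exponent $-1/2$ can be replaced by $-1$.

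We have also made no attempt to optimize the constant $c=\Theta(\varepsilon^3)$.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $\delta=(1+1/q)t$. Since $q\ge25$, (1) gives $\delta^2\le12/q^3$ and $\delta\le1/2$. Define
$$\ell(\sigma,x)=\prod_{k=1}^n(1+\delta\sigma_kx_k).$$
For each $x$, the average of $\ell$ over $\sigma\in\Sigma$ is $1$. Let $\mathbb P^*$ be the law with density $\ell$ relative to the uniform law on $\Sigma\times[-1,1]^n$.

Under $\mathbb P^*$, the variables $y_k=\sigma_kx_k$ are independent, with density $(1+\delta y)/2$ on $[-1,1]$. Thus $\sigma\cdot x$ has mean $\delta n/3=\tau+tn/(3q)$ and variance at most $n$. By Chebyshev's inequality,
$$\mathbb P^*[\sigma\cdot x<\tau]\le\frac{9q^2}{t^2n}=\frac{3q^2}{2a}.$$

Expanding $(1+z)\ln(1+z)$ as a power series gives
$$\mathbb E^*\ln(1+\delta y_k)=\sum_{j\ge1}\frac{\delta^{2j}}{(2j-1)(2j)(2j+1)}\le\frac{\delta^2}6(1+\delta^2).$$
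Hence $\mathbb E^*\ln\ell\le a(1+1/q)^2(1+\delta^2)\le a(1+3/q)$. Also $|\ln(1+\delta y_k)|\le2\delta$, so $\ln\ell$ has variance at most $4\delta^2n\le96a$. A second use of Chebyshev's inequality shows that the event
$$E=\{\sigma\cdot x\ge\tau,\ \ \ell\le A^{1+4/q}\}$$
satisfies $\mathbb P^*[E]\ge1-100q^2/a$.

For uniform $\sigma$, put $z(x)=\mathbb E_\sigma[\ell\,\mathbf 1_E]\in[0,1]$. Then $\int z\,d\lambda=\mathbb P^*[E]$ and
$$\Pr_\sigma[\sigma\cdot x\ge\tau]\ge z(x)A^{-1-4/q}.$$
Since $N=A^{1+5/q}$, we obtain
$$\Pr_X[x\notin H(X)]\le e^{-z(x)A^{1/q}}\le1-z(x)+e^{-A^{1/q}},$$
where the last step uses convexity in $z(x)$. Integrating over $x$ gives
$$\mathbb E\big[1-\lambda(H(X))\big]\le100q^2/a+e^{-A^{1/q}}.$$
This is at most $1/8$ once $\kappa$ is large enough in terms of $\varepsilon$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.2

We integrate over $q$ states $(s_j,x_j)$ with respect to $\rho^{\otimes q}$. Put $y=x_1+\dots+x_q$ and $G=e^{t^2|y|^2/2}$. Since $\cosh z\le e^{z^2/2}$, we have $\mathbb E_\sigma e^{t\sigma\cdot y}\le G$. With $q'=q/(q-1)$, Hölder's inequality gives
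$$\mathbb E_\sigma\langle f,L_\sigma\rangle^q\le A^{-q}\int f^{\otimes q}\,G\,d\rho^{\otimes q}\le A^{-q}\,\|f\|_{q'}^q\,\|G\|_q .$$
By interpolation, $\|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}$, so $\|f\|_{q'}^q\le\|f\|_2^2$. It remains to prove that $\|G\|_q\le A^{q+1}$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, so that $G^q=\mathbb E_ge^{\sqrt q\,t\,g\cdot y}$. Put $\zeta=q^2t^2/3$, which is at most $1/q$ by (1). Applying (2) to each of the $q$ states gives
$$\|G\|_q^q\le\mathbb E_ge^{\zeta|g|^2/2}=(1-\zeta)^{-n/2}\le e^{n\zeta(1+\zeta)/2}.$$
Finally, $n\zeta/(2q)=qa$, so $\|G\|_q\le A^{q(1+\zeta)}\le A^{q+1}$. ∎

### A.3 Proof of Lemma 3.5

Given a $K$-signaling scheme $\pi$, choose a signal $i$ with $p_iu(\mu_i)\ge U(\pi)/K$. Define
$$g(v)=\int_{[0,1]^m}\big(1+v\cdot(\theta-\mu_i)\big)_+\,d\theta .$$
This function is differentiable, because hyperplanes have volume zero. It tends to infinity with $|v|$, because $\mu_i$ is an interior point.

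Let $v$ minimize $g$, and put $P=\{\theta\in[0,1]^m:1+v\cdot(\theta-\mu_i)\ge0\}$. The condition $\nabla g(v)=0$ reads $\int_P(\theta-\mu_i)\,d\theta=0$. Thus $P$ has centroid $\mu_i$, and
$$\operatorname{Vol}(P)=g(v)\ge\int\big(1+v\cdot(\theta-\mu_i)\big)\,\pi(i\mid\theta)\,d\theta=p_i .$$
Reporting whether $\theta\in P$ is a $\mathcal P_1$-policy that earns at least $U(\pi)/K$. ∎

## B Omitted Proofs in Section 4

*Proof of Lemma 4.1.* By symmetry, assume $z\le1/2$. Choose $l=l_j$ with $j\ge2$ and $z\in[4l,16l]$, and put $y=z/(4l)\in[1,4]$. The assignment of cut points is immaterial, since both adjacent intervals contribute zero there.

One partition contains $[l,16l]$, which contributes
$$\gamma(y)=e^{-y}\min\{y-\tfrac14,\ 4-y\}.$$
The other contains an interval with left endpoint $4l$. If $j\ge3$, this interval is $[4l,64l]$ and contributes $\frac{y-1}4e^{-y/4}$. If $j=2$, it is $[\frac18,\frac78]$ and contributes $\frac{y-1}8$. In both cases the contribution is at least
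$$g(y)=\frac{y-1}4\min\{e^{-y/4},\tfrac12\},$$
which is increasing and concave on $[1,4]$. We check that $\gamma+g\ge1/4$ in three cases.

**Case 1: $1\le y\le17/8$.** Here $\gamma''(y)=e^{-y}(y-\frac94)<0$, so $\gamma+g$ is concave. Its values at the two endpoints exceed $0.27$ and $0.36$.

**Case 2: $17/8\le y\le7/2$.** Here $\gamma(y)=e^{-y}(4-y)$ is convex, so it lies above its tangent at $y=3$, namely $e^{-3}(7-2y)$. The sum of this tangent and $g$ is concave. Its values at the two endpoints exceed $0.27$ and $0.26$.

**Case 3: $7/2\le y\le4$.** Here $g(y)\ge g(7/2)=\frac58e^{-7/8}>0.26$. ∎

## References

- F. Bacchiocchi, T. Cesari and R. Colomboni (2026). No extra signals needed: The uniform price of explainable information design. arXiv:2607.20364.
- J. Balogh, R. Morris and W. Samotij (2015). Independent sets in hypergraphs. *Journal of the AMS* 28.
- E. Blais and C. Seth (2024). New graph and hypergraph container lemmas with applications in property testing. arXiv:2403.18777.
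- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.
- Y. Chen, T. Lin, W. Tang and J. Tucker-Foltz (2026). Explainable information design. arXiv:2508.14196, version of June 2026.
- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- P. Dworczak and G. Martini (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.
- D. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32.
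- S. Jia, K. Wang and R. Xu (2026). Persuasion by parts. arXiv:2611.02845.
- E. Kamenica and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.
- A. Kleiner, B. Moldovanu, P. Strack and M. Whitmeyer (2024). The extreme points of fusions. arXiv:2409.10779.
- D. Kleitman and K. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41.
- M. Moshkovitz, S. Dasgupta, C. Rashtchian and N. Frost (2020). Explainable $k$-means and $k$-medians clustering. *ICML*.
- R. Panigrahy, K. Talwar and U. Wieder (2010). Lower bounds on near neighbor search via metric expansion. *FOCS*.
- D. Saxton and A. Thomason (2015). Hypergraph containers. *Inventiones Mathematicae* 201.
- M. Whitmeyer (2026). Bins. arXiv:2609.27888.
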